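# Critical Aspect Ratios for High-Dimensional Linear Regression with Sparse Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alaya (2026) estimates a weakly exogenous time-series regression consistently under heteroskedasticity, provided that feedback from the errors to the regressors stops after a known number $h$ of periods and that the ratio $K/T$ of regressors to observations stays below $1/(h+1)$. We ask how far both requirements can be relaxed when the feedback is linear, time-invariant and reaches only $o(T)$ regressors of unknown identity. Errors are independent, and the exogenous design is arbitrary apart from a well-conditioned Gram matrix. For every finite horizon, known or not, a linear contrast can be estimated uniformly consistently if $K/T$ tends to a limit below $1/2$, and in general cannot if the limit exceeds $1/2$. If feedback only decays geometrically, at whatever rate, heteroskedasticity lowers this critical ratio to zero. Under homoskedasticity the critical ratio is always $1/2$ or $0$: with $w_l$ bounding the total feedback at lags $l$ and beyond, it is $1/2$ exactly when $\sum_l l^{-2}\log(1/w_l)=\infty$. The lower bounds need only Gaussian errors and one regressor with feedback. Our estimator is not computationally practical, and we give no rate for it.

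## 1 Introduction

A regressor is weakly exogenous if it may respond to past regression errors but not to current or future ones. When the number of regressors $K$ is proportional to the sample size $T$, such *feedback* can make least squares inconsistent (Mikusheva and Sølvsten 2025, henceforth M&S). Alaya (2026) gives a remedy that allows for heteroskedasticity. If feedback lasts $h$ periods, the Divide-and-Conquer (DaC) estimator averages least squares over $h+1$ interlaced subsamples. It needs $h$ to be finite and known, and it needs the *aspect ratio* $K/T$ to stay below $1/(h+1)$. Alaya motivates the finite horizon as an approximation to feedback that dies out quickly. This raises two questions. Must a longer horizon reduce the number of regressors one can afford? And how quickly must feedback die out if it never stops?

In this paper, we study both questions for *sparse* feedback, which reaches $o(T)$ of the regressors. The simulations in Alaya (2026), where one regressor is affected, are of this kind. We call the supremum of the aspect ratios at which uniformly consistent estimation is possible the *critical aspect ratio*. There are three findings.

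1. For every finite horizon $h\ge1$, the critical aspect ratio under heteroskedasticity is $1/2$. The horizon need not be known, and no condition on subsamples is needed.
2. For geometrically decaying feedback, the critical aspect ratio under heteroskedasticity is $0$, however fast the decay. It is positive for decay of order $l^{-\gamma l}$ in the lag $l$, for every $\gamma>0$.
3. Under homoskedasticity, the critical aspect ratio is $1/2$ or $0$, and a convergence test decides which. Decay of order $e^{-l/\log l}$ gives $1/2$, while $e^{-l/\log^2 l}$ gives $0$.

The framework is that of M&S and Alaya (2026): regressors are the sum of a non-random part and a time-invariant linear filter of past independent errors. The results are worst-case statements over non-random parts with a well-conditioned Gram matrix. In our lower bounds the condition number is bounded in $T$ but depends on the aspect ratio and on the decay.

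This paper is closest to the two just cited. Both permit feedback to all regressors, so our positive result does not contain theirs. Our lower bounds, being proved in a submodel, remain valid without sparsity. For homoskedastic errors, one-period feedback and arbitrary designs, M&S guarantee consistency when $K<T/5$, and they discuss an extension to rapidly decaying feedback. With sparse feedback, we replace the constants $1/5$ and $1/(h+1)$ by the optimal one and, under homoskedasticity, determine exactly which decay suffices. Mikusheva, Sølvsten, and Jing (2026) construct correctly centred estimators for one regressor of interest and many strictly exogenous controls. Their restrictions on feedback are much weaker than ours, but consistency rests on the strength of an internal instrument, whereas we assume nothing of that kind. Lin et al. (2023) treat a few adaptively chosen regressors when the others are i.i.d. and $T$ is at least of order $K^2$.

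Several ingredients are borrowed. Combining instrument moments with moments that are quadratic in the errors goes back to Ahn and Schmidt (1995). Our heteroskedastic example is a relative of the identification failure in unit-root panels whose variances change at a constant rate (Alvarez and Arellano 2022). Building an estimator from statistics that separate pairs of hypotheses follows Birgé (1983) and Yatracos (1985). The exponential reweighting in Lemma 3 is in the spirit of Herman (1983). The convergence test comes from a uniqueness theorem of Beurling (see Koosis 1988), and the matching example uses a construction of Ingham (1934).

**General notation.** Limits are taken as $T\to\infty$, and dependence on $T$ is usually suppressed. The letter $c$ denotes positive constants that do not depend on $T$ and may change between occurrences. A *filter* is a real sequence $a=(a_l)_{l\ge1}$ with $\|a\|_1=\sum_l|a_l|<\infty$, and $a(z)=\sum_la_lz^l$. We set $\log(1/0)=\infty$.

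**Matrix notation.** The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. The $k$th largest singular value is $\mathrm{sv}_k$, and $e_i$ is the $i$th basis vector. The $T\times T$ lag matrix $\mathbf D$ has ones on its first subdiagonal and zeros elsewhere. For a filter $a$, let $\mathbf L(a)=\sum_la_l\mathbf D^l$, so that $\|\mathbf L(a)\|_2\le\|a\|_1$.

## 2 The minimum-discrepancy estimator

The data are $y_t\in\mathbb R$ and $x_t\in\mathbb R^K$ for $t=1,\dots,T$, stacked into $y$ and $\mathbf X$, with

$$y_t=x_t'\beta+\varepsilon_t .$$

The target is $r'\beta$ for a known unit vector $r$. An *envelope* is a sequence $1=w_1\ge w_2\ge\dots\ge0$ that tends to zero and does not depend on $T$. We fix an envelope $w$, a constant $C\ge1$ and a known sequence $1\le s_T=o(T)$.

**Assumption *Feedback Decomposition*.** *For non-random vectors $\tilde x_t$ and $\alpha_l$,*

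$$x_t=\tilde x_t+\sum_{l\ge1}\alpha_l\varepsilon_{t-l},\qquad \sum_{k\ge l}\|\alpha_k\|\le Cw_l\quad\text{for all }l\ge1 .$$

A finite horizon $h$ corresponds to $w_l=1\{l\le h\}$.

**Assumption *Sparse Feedback*.** *All $\alpha_l$ are supported on a common, unknown set $J\subseteq\{1,\dots,K\}$ with $|J|\le s_T$.*

Write $\varepsilon=(\varepsilon_1,\dots,\varepsilon_T)'$ and $\mathbf S=\mathrm{Var}(\varepsilon)$. For $d\in\mathbb R^K$, let $\alpha[d]$ be the filter $(\alpha_l'd)_l$. If the errors are independent with mean zero, every non-random matrix $\mathbf Q$ satisfies

$$\mathbb E[\varepsilon'\mathbf Q\varepsilon]=\operatorname{tr}(\mathbf{QS}),\qquad \mathbb E[\varepsilon'\mathbf{QX}d]=\operatorname{tr}\big(\mathbf Q\,\mathbf L(\alpha[d])\,\mathbf S\big).\tag{1}$$

The estimator fits these moments over a list of matrices $\mathbf Q$. The list must be rich enough to determine $r'\beta$, yet short enough for a uniform law of large numbers to hold. We construct it as follows.

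Let $\mathcal S$ be the set of diagonal $T\times T$ matrices with diagonal entries in $[1/C,C]$. In the *homoskedastic version* of the estimator, $\mathcal S$ contains only the multiples of the identity among them. Let $\mathcal F$ be the set of filters with $\sum_{k\ge l}|a_k|\le4C^2w_l$ for all $l$. This set is compact in $\|\cdot\|_1$. Let $\mathcal F_T$ consist of the first $T$ terms of a fixed dense sequence in $\mathcal F$. Define

$$\mathbf G(a,b;\mathbf S_0,\mathbf S_1)=(\mathbf I-\mathbf L(a))\,\mathbf S_0-\mathbf S_1\,(\mathbf I+\mathbf L(b))'.\tag{2}$$

For $N\subseteq\{1,\dots,K\}$, let $\mathcal U_N$ be the span of $r$ and $\{e_i:i\in N\}$. Let $\mathbf M_N$ be the orthogonal projection onto the orthogonal complement of $\{\mathbf Xv:v\perp\mathcal U_N\}$. For $a,b\in\mathcal F_T$, let $\mathbf Q_{N,a,b}$ be the element of smallest Frobenius norm in the compact convex set

$$\big\{\mathbf M_N\,\mathbf G(a,b;\mathbf S_0,\mathbf S_1)\,\mathbf M_N:\ \mathbf S_0,\mathbf S_1\in\mathcal S\big\}.$$

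The list $\mathcal Q_N$ consists of these matrices, their transposes and $\mathbf M_N$. By convexity, one matrix serves for all variance sequences, which is what keeps the list short.

A *candidate* is a collection $(\check\beta,\check J,\check\alpha,\check{\mathbf S})$ with the following properties. The set $\check J$ and the vectors $\check\alpha_l$ obey the restrictions placed on $J$ and $\alpha_l$ above, $\check{\mathbf S}\in\mathcal S$, and the residual $\check\varepsilon=y-\mathbf X\check\beta$ satisfies $\|\check\varepsilon\|^2<2CT$. The *discrepancy* of a candidate is

$$\frac1T\max_{\substack{N\supseteq\check J\\|N|\le2s_T}}\ \max_{\mathbf Q\in\mathcal Q_N}\Big\{\big|\check\varepsilon'\mathbf Q\check\varepsilon-\operatorname{tr}(\mathbf Q\check{\mathbf S})\big|+\sup_{\|d\|\le1}\big|\check\varepsilon'\mathbf{QX}d-\operatorname{tr}\big(\mathbf Q\,\mathbf L(\check\alpha[d])\,\check{\mathbf S}\big)\big|\Big\}.$$

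The minimum-discrepancy estimator is $r'\check\beta$ for a candidate whose discrepancy is within $1/T$ of the infimum, and zero if there is no candidate. For each $\check J$ the discrepancy is continuous in the other arguments, so the choice can be made measurably from a countable dense set.

## 3 Asymptotic theory

The design is restricted only through its full-sample Gram matrix. Let $\tilde{\mathbf X}$ have rows $\tilde x_t'$.

**Assumption *Bounds*.** *The eigenvalues of $\tilde{\mathbf X}'\tilde{\mathbf X}/T$ lie in $[1/C,C]$.*

**Assumption *Regular Errors*.** *The errors $\varepsilon_t$, $t\le T$, are independent with mean zero, variances in $[1/C,C]$ and $\mathbb E[\varepsilon_t^4]\le C$.*

Let $\mathcal P_T(w,C)$ be the class of data generating processes that satisfy the four assumptions, and let $\mathcal P^0_T(w,C)$ be the subclass with equal error variances. An estimator $\hat\theta$ is *uniformly consistent* over a class if the supremum of $\mathbb P[|\hat\theta-r'\beta|>\epsilon]$ over the class tends to zero for every $\epsilon>0$.

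To see where the number $1/2$ comes from, suppose that two candidates fit the moments (1). Let $\mathbf M$ partial out the regressors that neither of them treats as subject to feedback. Each candidate predicts the cross-moments of the two residual vectors, and neither prediction involves $\tilde{\mathbf X}$. The predictions agree only if

$$\mathbf{MGM}\approx\mathbf 0,\tag{3}$$

where $\mathbf G$ is the matrix (2) formed from the two variance sequences and the two feedback filters. Now $\mathbf G-\mathbf{MGM}$ has rank at most $2K$. If any non-zero feedback forces $\mathbf G$ to have nearly full rank, then (3) with $2K<T$ forces both filters to vanish, and the two slopes must agree. Whether feedback does force full rank depends on its decay.

**Theorem 1 (Consistency).** *The minimum-discrepancy estimator is uniformly consistent*

*(a) over $\mathcal P_T(w,C)$, if $w_l=l^{-\gamma l}$ for some $\gamma>0$ and $\limsup K/T<\min\{1/2,\gamma/4\}$;*

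*(b) in its homoskedastic version, over $\mathcal P^0_T(w,C)$, if $\sum_ll^{-2}\log(1/w_l)=\infty$ and $\limsup K/T<1/2$.*

*In both cases there is a sequence $C_T\to\infty$ such that the estimator built with $C_T$ is uniformly consistent for every fixed $C$.*

Bounded feedback with a fixed finite horizon satisfies the envelope $l^{-2l}$ for some $C$. By part (a), a single estimator is therefore consistent for all finite horizons whenever $\limsup K/T<1/2$.

The next result gives the limits of what any estimator can do.

**Theorem 2 (Impossibility).** *Let $r=e_1$ and $K/T\to\tau\in(0,1)$. Consider any of the following cases:*

*(a) $\tau>1/2$, the horizon is one, and the errors are i.i.d. $N(0,1)$;*

*(b) $w_l=\rho^{l-1}$ for some $\rho\in(0,1)$, and the errors are normal with periodic variances;*

*(c) $\sum_ll^{-2}\log(1/w_l)<\infty$, and the errors are i.i.d. $N(0,1)$.*

*Then there is a constant $C$, depending on $\tau$ and $w$, such that*

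$$\liminf_{T\to\infty}\ \inf_{\hat\theta}\ \sup\ \mathbb P\big[|\hat\theta-\beta_1|\ge1/2\big]\ \ge\ 1/2 .$$

*The infimum is over all estimators. The supremum is over the processes in $\mathcal P_T(w,C)$ with errors as described, $\|\beta\|\le C$, and feedback to the first regressor only.*

Call $\tau\in(0,1)$ *attainable* if, whenever $K/T\to\tau$, a uniformly consistent estimator exists for every $C$ and every sequence of contrasts. The critical aspect ratio is the supremum of the attainable values, or zero if there are none. Every envelope admits one-period feedback, so Theorem 2(a) bounds this ratio by $1/2$. The two theorems then give the following.

**Corollary 1 (Critical aspect ratios).** *Under homoskedasticity, the critical aspect ratio is $1/2$ if $\sum_ll^{-2}\log(1/w_l)=\infty$ and $0$ otherwise. For particular envelopes, the ratios are:*

| Order of $w_l$ | Heteroskedastic | Homoskedastic |
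|---|---|---|
| any finite horizon $h\ge1$ | $1/2$ | $1/2$ |
| $l^{-\gamma l}$, $\gamma\ge2$ | $1/2$ | $1/2$ |
| $l^{-\gamma l}$, $0<\gamma<2$ | in $[\gamma/4,\,1/2]$ | $1/2$ |
| $\rho^l$ with $0<\rho<1$, or $e^{-l/\log l}$ | $0$ | $1/2$ |
| $e^{-l/\log^2l}$, or any negative power of $l$ | $0$ | $0$ |

## 4 Examples

This section describes the processes behind Theorem 2. Appendix A.3 verifies the claims made about them. All three examples compare two hypotheses, indexed by $j\in\{0,1\}$, of the following form.

**Data Generating Process**

- $(\mathbf V,\mathbf V_\perp)$ is a non-random orthogonal $T\times T$ matrix, and $\mathbf V$ has $n=T-K+1$ columns.
- The last $K-1$ regressors are the columns of $\mathbf W=\sqrt T\,\mathbf V_\perp$ under both hypotheses.
- The first regressor is $x=\tilde x+\xi_j$, where $\xi_{0,t}=\sum_la_l\varepsilon_{t-l}$ and $\xi_{1,t}=\sum_lb_l\varepsilon_{t-l}$ for fixed filters $a$ and $b$.
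- The errors are independent, normal and centred, with variances in $[c,1]$. Their covariance matrix over $t=1,\dots,T$ is $\mathbf S_j$.
- The outcome is $y=jx+\mathbf W\beta_{-1}+\varepsilon$, so that $\beta_1=j$.

Let $\mathbf G=\mathbf G(a,b;\mathbf S_0,\mathbf S_1)$ and $\mathbf H=\mathbf S_1-\mathbf S_0+\mathbf L(a)\mathbf S_0+\mathbf S_0\mathbf L(a)'$. Lemma 4 shows that the hypotheses cannot be told apart if

$$\|\mathbf V'\mathbf{GV}\|_F\to0\qquad\text{and}\qquad \mathbf V'\mathbf{HV}\succeq\big(\max\{\|a\|_1,\|b\|_1\}^2+c\big)\mathbf I\ \text{ for all large }T.\tag{4}$$

In each example we exhibit a subspace of dimension at least $n$ and let the columns of $\mathbf V$ be any $n$ orthonormal vectors in it. The feedback strength $\kappa>0$ is a sufficiently small constant.

### 4.1 One-period feedback above one half

Let $\mathbf S_0=\mathbf S_1=\mathbf I$, $a=(\kappa,0,0,\dots)$ and $b=-a$. Let $\mathsf c_\omega$ and $\mathsf s_\omega$ be the vectors with entries $\sqrt{2/T}\cos\omega t$ and $\sqrt{2/T}\sin\omega t$. Put $m=n+3$. For each integer $1\le k<m/2$, set $\omega=2\pi k/T$ and $\bar\omega=2\pi(m-k)/T$, and define

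$$u_k=\sqrt{\sin\bar\omega}\;\mathsf c_\omega+\sqrt{\sin\omega}\;\mathsf c_{\bar\omega},\qquad v_k=\sqrt{\sin\bar\omega}\;\mathsf s_\omega-\sqrt{\sin\omega}\;\mathsf s_{\bar\omega}.$$

The subspace consists of the linear combinations of these vectors whose last entry is zero. After projection onto it, a lag and a lead act in the same way.

### 4.2 Geometric feedback with heteroskedasticity

Fix an integer $m>1/\tau$ and a number $\theta\in(0,\rho)$. Divide time into consecutive blocks of length $m$, and let $i(t)=(t-1)\bmod m$ be the position of $t$ in its block. Set

$$\mathbf S_1=\operatorname{diag}\big((\theta\rho)^{i(t)}\big),\qquad \mathbf S_0=(1-\kappa)\mathbf S_1,\qquad a_l=\frac{\kappa\,\theta^l}{1-\kappa},\qquad b_l=\kappa\rho^l,$$

and extend the variances periodically to $t\le0$. The subspace is the orthogonal complement of one control per block, which equals $\theta^{i(t)}$ on that block and zero elsewhere.

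Thus a single block effect with a fading profile is enough. Within either process the variances differ by a factor of at most $(\theta\rho)^{1-m}$, which is close to one when $\theta$ and $\rho$ are.

### 4.3 Slowly decaying feedback with homoskedasticity

Suppose that $\sum_ll^{-2}\log(1/w_l)<\infty$, and put $\eta=\tau/2$. There is then a random variable $U$ with values in $[\eta/4,3\eta/4]$ such that $|\mathbb E[e^{\mathrm ilU}]|=O(w_ll^{-3})$. Let

$$\mathbf S_0=\mathbf S_1=\mathbf I,\qquad a_l=-\kappa\,\mathbb E[\sin lU],\qquad b=-a.$$

The transfer function $a(e^{\mathrm i\omega})$ is real and positive for $\eta\le|\omega|\le\pi$. At these frequencies the feedback therefore shows no delay. The subspace consists of the vectors whose discrete Fourier transform vanishes on $(-\eta,\eta)$ and whose last $\lceil\eta T\rceil$ entries are zero.

## 5 Conclusion

When linear, time-invariant feedback reaches $o(T)$ regressors, the length of a finite horizon does not affect the critical aspect ratio, which is one half. Under heteroskedasticity, however, a finite horizon cannot be replaced by geometric decay at any positive aspect ratio. This last statement concerns consistency; it does not say that the error from truncating the feedback is numerically large.

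Several questions remain open. We have not treated the limit $K/T\to1/2$, nor found the exact heteroskedastic ratio for decay between geometric and $l^{-2l}$. A practical estimator, rates of convergence and inference up to one half would also be of interest.

## A Proofs

Uniform consistency is equivalent to consistency along every sequence of processes in the class. In A.1 and A.2 we fix such a sequence. Put $C_1=2C(1+4C^2)$. Every $\mathbf Q\in\mathcal Q_N$ satisfies $\|\mathbf Q\|_2\le C_1$ and $\mathbf Q=\mathbf M_N\mathbf Q\mathbf M_N$. Also, $\mathbf I-\mathbf M_N$ has rank at most $K$. The classical results that we use are stated in Appendix B.

### A.1 Preliminary lemmas

**Lemma 1 (Uniform law of large numbers).** *Consider a non-random collection of $e^{o(T)}$ pairs $(\mathbf B,v)$ for which $\|\mathbf B\|_2$ and $\|v\|/\sqrt T$ are bounded by a constant $B$. Under Assumption* Regular Errors*,*

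$$\max_{(\mathbf B,v)}\big|\varepsilon'\mathbf B\varepsilon-\operatorname{tr}(\mathbf{BS})+v'\varepsilon\big|=o_p(T).$$

*Proof.* Fix $k\ge1$, and let $\bar\varepsilon_t$ be $\varepsilon_t1\{|\varepsilon_t|\le k\}$ minus its mean. Then $\mathbb E[(\varepsilon_t-\bar\varepsilon_t)^2]\le C/k^2$. Replacing $\varepsilon$ by $\bar\varepsilon$ and $\mathbf S$ by $\mathrm{Var}(\bar\varepsilon)$ changes the maximum by at most

$$B\|\varepsilon-\bar\varepsilon\|\big(\|\varepsilon\|+\|\bar\varepsilon\|+\sqrt T\big)+B\sum_t\big|\mathrm{Var}(\varepsilon_t)-\mathrm{Var}(\bar\varepsilon_t)\big|.$$

By the Cauchy–Schwarz inequality, this has expectation $O(T/k)$, uniformly in $k$. After the replacement, the maximum is $o_p(T)$ for each fixed $k$, by Lemma 5 and a union bound. Letting $k\to\infty$ proves the claim. □

**Lemma 2 (The true process fits).** *Under the four assumptions, $(\beta,J,\alpha,\mathbf S)$ is a candidate with probability approaching one, and its discrepancy is $o_p(1)$. Moreover, with probability approaching one,*

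$$\|\mathbf M_N\mathbf Xd\|^2\ge\frac{T\|d\|^2}{2C}\quad\text{for all }N\supseteq J\text{ with }|N|\le2s_T\text{ and all }d\in\mathcal U_N.\tag{5}$$

*The same holds for the homoskedastic version when the variances are equal.*

*Proof.* Chebyshev's inequality gives $\|\varepsilon\|^2<2CT$ with probability approaching one. Write

$$\mathbf Xd=\tilde{\mathbf X}d+\mathbf L(\alpha[d])\varepsilon+p(d),\qquad p(d)_t=\sum_{l\ge t}(\alpha_l'd)\,\varepsilon_{t-l}.$$

By Minkowski's inequality, $\mathbb E[\sup_{\|d\|\le1}\|p(d)\|^2]\le C^3\sum_{t\le T}w_t^2=o(T)$. The pre-sample term $p(d)$ therefore contributes $o_p(T)$ to every form below, and we drop it.

Let $N\supseteq J$. Every $\alpha_l$ lies in $\mathcal U_N$, so $\mathbf Xv=\tilde{\mathbf X}v$ for $v\perp\mathcal U_N$. Hence $\mathbf M_N$ and $\mathcal Q_N$ are non-random. There are $e^{o(T)}$ sets $N$ with $|N|\le2s_T$, and each list has at most $2T^2+1$ elements. The unit sphere of $\mathcal U_N$ has a $1/4$-net with at most $9^{2s_T+1}=e^{o(T)}$ points.

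For $\mathbf Q\in\mathcal Q_N$, the expression

$$\varepsilon'\mathbf Q\tilde{\mathbf X}d+\varepsilon'\mathbf Q\,\mathbf L(\alpha[d])\varepsilon-\operatorname{tr}\big(\mathbf Q\,\mathbf L(\alpha[d])\mathbf S\big)$$

is linear in $d$ and vanishes for $d\perp\mathcal U_N$. Its supremum over the unit ball is thus at most twice its largest absolute value on the net. Lemma 1, applied to these expressions and to $\varepsilon'\mathbf Q\varepsilon-\operatorname{tr}(\mathbf{QS})$, shows that the discrepancy is $o_p(1)$.

For a unit vector $d\in\mathcal U_N$, Assumption *Bounds* gives

$$\|\mathbf M_N\tilde{\mathbf X}d\|^2=\min_{v\perp\mathcal U_N}\|\tilde{\mathbf X}(d+v)\|^2\ge T/C.$$

Consequently,

$$\big\|\mathbf M_N\big(\tilde{\mathbf X}d+\mathbf L(\alpha[d])\varepsilon\big)\big\|^2\ge T/C+2(\mathbf M_N\tilde{\mathbf X}d)'\mathbf L(\alpha[d])\varepsilon .$$

The last term is linear in $\varepsilon$ and a quadratic form in $d$. By the same nets and Lemma 1, it is $o_p(T)$ uniformly in $N$ and $d$. This proves (5). □

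The next lemma is the quantitative form of the rank argument in Section 3. Let $\pi_0=\min\{1,\gamma/2\}$ in case (a) of Theorem 1, and $\pi_0=1$ in case (b).

**Lemma 3 (Singular values of $\mathbf G$).** *In either case of Theorem 1, fix $\epsilon>0$ and $0<q<\pi_0$. There is a $\zeta>0$ such that, for all large $T$,*

$$\mathrm{sv}_{\lceil qT\rceil}\big(\mathbf G(a,b;\mathbf S_0,\mathbf S_1)\big)\ge\zeta$$

*for all $\mathbf S_0,\mathbf S_1\in\mathcal S$ and all $a,b\in\mathcal F$ with $\|a\|_1+\|b\|_1\ge\epsilon$.*

*Proof.* The singular values are Lipschitz in $(a,b)$, uniformly in $T$, $\mathbf S_0$ and $\mathbf S_1$. By compactness, it suffices to treat one fixed pair $(a,b)\ne(0,0)$, with $\zeta$ allowed to depend on it.

*Case (b).* Here $\mathbf S_j=\sigma_j^2\mathbf I$, and compactness allows us to fix $\sigma_0$ and $\sigma_1$ as well. The matrix $\mathbf G$ is Toeplitz with symbol

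$$g(\omega)=\sigma_0^2\big(1-a(e^{\mathrm i\omega})\big)-\sigma_1^2\big(1+b(e^{-\mathrm i\omega})\big).$$

The Fourier coefficients of $g$ are not all zero, and their tail sums are $O(w_l)$. By Lemma 7, $g\ne0$ almost everywhere. Hence $|g|>\zeta$ on a set of measure greater than $2\pi q$ for some $\zeta>0$. Lemma 6 gives the claim.

*Case (a).* Since $\mathbf G(a,b;\mathbf S_0,\mathbf S_1)'=-\mathbf G(-b,-a;\mathbf S_1,\mathbf S_0)$, we may assume $a\ne0$. As $|a_l|=O(l^{-\gamma l})$, the function $f(z)=1-a(z)$ is entire, non-constant and of order at most $1/\gamma$.

For $u\ge0$, let $\boldsymbol\Lambda_u=\operatorname{diag}(e^{ut})$ and $\mathbf G_u=\boldsymbol\Lambda_u\mathbf G\boldsymbol\Lambda_u^{-1}$. This conjugation leaves diagonal matrices unchanged, so

$$\mathbf G_u=f(e^u\mathbf D)\,\mathbf S_0-\mathbf S_1\Big(\mathbf I+\sum_lb_le^{-ul}\mathbf D^l\Big)'.$$

The second term has spectral norm at most $C_1$.

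Fix $q_1\in(q,\pi_0)$ and let $k=\lceil q_1T\rceil$. By Lemma 8, there is a $u>0$ such that $|f(e^{u+\mathrm i\omega})|>C(C_1+1)$ on a set of measure greater than $2\pi q_1$. Lemma 6 then gives $\mathrm{sv}_k(f(e^u\mathbf D))\ge C(C_1+1)$ for large $T$. It follows that $\mathrm{sv}_k(\mathbf G_u)\ge1$ for all $\mathbf S_0,\mathbf S_1\in\mathcal S$.

We now transfer this bound to $\mathbf G_0=\mathbf G$. Let $\varphi(v)$ be the sum of the squares of all $k\times k$ minors of $\mathbf G_v$. Each such minor equals the corresponding minor of $\mathbf G$ times $e^{v\nu}$, for an integer $\nu$ that does not depend on $v$. The Cauchy–Schwarz inequality therefore gives $\varphi(u)^2\le\varphi(0)\varphi(2u)$. By the Cauchy–Binet formula, $\varphi(v)$ is the $k$th elementary symmetric function of the squared singular values of $\mathbf G_v$. Thus

$$\prod_{i\le k}\mathrm{sv}_i(\mathbf G_v)^2\le\varphi(v)\le2^T\prod_{i\le k}\mathrm{sv}_i(\mathbf G_v)^2 .$$

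Since $f$ is entire, there is a $B\ge1$, independent of $T$, $\mathbf S_0$ and $\mathbf S_1$, that bounds $\|\mathbf G\|_2$ and $\|\mathbf G_{2u}\|_2$. From $\varphi(u)\ge1$ we obtain

$$(2B)^{-T}\le\prod_{i\le k}\mathrm{sv}_i(\mathbf G)\le B^T\,\mathrm{sv}_{\lceil qT\rceil}(\mathbf G)^{\,k-\lceil qT\rceil+1}.$$

The last exponent is at least $(q_1-q)T$. The claim holds with $\zeta=(2B^2)^{-1/(q_1-q)}$. □

### A.2 Consistency

*Proof of Theorem 1.* We work on the events of Lemma 2. The selected candidate $(\check\beta,\check J,\check\alpha,\check{\mathbf S})$ then has discrepancy $o_p(1)$, as does the true process. Let $N=J\cup\check J$ and $\mathbf M=\mathbf M_N$, and let $d$ be the orthogonal projection of $\check\beta-\beta$ onto $\mathcal U_N$. Then

$$r'(\check\beta-\beta)=r'd,\qquad \mathbf M(\varepsilon-\check\varepsilon)=\mathbf{MX}d .$$

Both $\|\varepsilon\|^2$ and $\|\check\varepsilon\|^2$ are below $2CT$, so (5) gives $\|d\|\le4C$. The filters $a=\alpha[d]$ and $b=\check\alpha[d]$ thus belong to $\mathcal F$. Although $N$ and $d$ are random, the maxima in both discrepancies cover them.

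We first compute one cross-moment in two ways. Uniformly over $\mathbf Q\in\mathcal Q_N$, the discrepancy of the true process gives

$$\varepsilon'\mathbf Q\check\varepsilon=\varepsilon'\mathbf Q\varepsilon-\varepsilon'\mathbf{QX}d=\operatorname{tr}\big(\mathbf Q(\mathbf I-\mathbf L(a))\mathbf S\big)+o_p(T).$$

The discrepancy of the selected candidate, applied to $\mathbf Q'$, gives

$$\varepsilon'\mathbf Q\check\varepsilon=\check\varepsilon'\mathbf Q'\check\varepsilon+\check\varepsilon'\mathbf Q'\mathbf Xd=\operatorname{tr}\big(\mathbf Q\check{\mathbf S}(\mathbf I+\mathbf L(b))'\big)+o_p(T).$$

Subtracting,

$$\max_{\mathbf Q\in\mathcal Q_N}\big|\operatorname{tr}\big(\mathbf Q\,\mathbf G(a,b;\mathbf S,\check{\mathbf S})\big)\big|=o_p(T).\tag{6}$$

We next show that both filters vanish. Let $\bar a$ and $\bar b$ be elements of $\mathcal F_T$ nearest to $a$ and $b$. Their distances from $a$ and $b$ tend to zero uniformly, because $\mathcal F$ is compact. Put $\bar{\mathbf Q}=\mathbf Q_{N,\bar a,\bar b}$. The inner product of the minimum-norm element of a convex set with any element of the set is at least its squared norm. Hence

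$$\|\bar{\mathbf Q}\|_F^2\le\operatorname{tr}\big(\bar{\mathbf Q}'\,\mathbf M\,\mathbf G(\bar a,\bar b;\mathbf S,\check{\mathbf S})\,\mathbf M\big)=\operatorname{tr}\big(\bar{\mathbf Q}'\,\mathbf G(a,b;\mathbf S,\check{\mathbf S})\big)+o(T)=o_p(T),\tag{7}$$

where the last step uses (6).

By construction, $\bar{\mathbf Q}=\mathbf M\bar{\mathbf G}\mathbf M$ with $\bar{\mathbf G}=\mathbf G(\bar a,\bar b;\mathbf S_0,\mathbf S_1)$ for some $\mathbf S_0,\mathbf S_1\in\mathcal S$. The difference $\bar{\mathbf G}-\bar{\mathbf Q}$ has rank at most $2K$. The hypothesis of the theorem allows us to choose $q$ with $2\limsup K/T<q<\pi_0$. On the event $\|\bar a\|_1+\|\bar b\|_1\ge\epsilon$, Lemma 3 gives

$$\|\bar{\mathbf Q}\|_F^2\ge\zeta^2(qT-2K)\ge cT .$$

By (7), the probability of this event vanishes for every $\epsilon>0$. Thus $\|a\|_1+\|b\|_1=o_p(1)$.

Finally, we use both discrepancies with $\mathbf Q=\mathbf M$:

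$$\|\mathbf{MX}d\|^2=\varepsilon'\mathbf{MX}d-\check\varepsilon'\mathbf{MX}d=\operatorname{tr}\big(\mathbf M\mathbf L(a)\mathbf S\big)-\operatorname{tr}\big(\mathbf M\mathbf L(b)\check{\mathbf S}\big)+o_p(T)=o_p(T).$$

By (5), $\|d\|=o_p(1)$, and so $r'(\check\beta-\beta)=o_p(1)$.

For the last assertion, choose $T_1<T_2<\cdots$ such that, for $T\ge T_k$, the estimator built with constant $k$ errs by more than $1/k$ with probability at most $1/k$ throughout the class with constant $k$. The classes increase with $C$, so $C_T=\max\{k:T_k\le T\}$ has the stated property. □

### A.3 Impossibility

**Lemma 4 (Indistinguishable mixtures).** *Consider the process of Section 4 with $K/T\to\tau\in(0,1)$, and suppose that (4) holds. There are prior distributions for $(\tilde x,\beta_{-1})$, one under each hypothesis, for which the two laws of $(\mathbf X,y)$ are at total variation distance $o(1)$. For some constant $C$, both priors satisfy Assumption* Bounds *and $\|\beta\|\le C$ with probability approaching one.*

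*Proof.* Since $\mathbf W$ is fixed, the data are equivalent to

$$p_0=\mathbf V'y,\qquad p_1=\mathbf V'(y-x),\qquad p_2=(\mathbf V_\perp'x,\ \mathbf V_\perp'y).$$

Under hypothesis $j$, the pair $(x,y)$ is the sum of a mean $(\tilde x,\,j\tilde x+\mathbf W\beta_{-1})$ and a noise term $(\xi_j,\,j\xi_j+\varepsilon)$. The mean contributes nothing to $p_j$. Its contribution to $(p_{1-j},p_2)$ is

$$\big((2j-1)\mathbf V'\tilde x,\ \ \mathbf V_\perp'\tilde x,\ \ j\mathbf V_\perp'\tilde x+\sqrt T\beta_{-1}\big).\tag{8}$$

This is a linear bijection of $(\tilde x,\sqrt T\beta_{-1})$ with bounded norm and bounded inverse. We may therefore specify the prior through (8).

Let $\boldsymbol\Omega_j^{kl}$ be the covariance between the noise parts of $p_k$ and $p_l$ under hypothesis $j$. These blocks have bounded spectral norm. Let $\mathbf F_j=\mathrm{Var}(\xi_j)$. The error variances are at most one, so $\|\mathbf F_j\|_2\le\max\{\|a\|_1,\|b\|_1\}^2$. The noise part of $(p_0,p_1)$ is $(\mathbf V'\varepsilon,\mathbf V'(\varepsilon-\xi_0))$ under hypothesis 0 and $(\mathbf V'(\varepsilon+\xi_1),\mathbf V'\varepsilon)$ under hypothesis 1. Direct computation gives

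$$\begin{aligned}
\boldsymbol\Omega_0^{10}-\boldsymbol\Omega_1^{10}&=\mathbf V'\mathbf{GV},\\
\boldsymbol\Omega_1^{11}-\boldsymbol\Omega_0^{11}&=\mathbf V'(\mathbf H-\mathbf F_0)\mathbf V,\\
\boldsymbol\Omega_0^{00}-\boldsymbol\Omega_1^{00}&=\mathbf V'(\mathbf H+\mathbf G+\mathbf G'-\mathbf F_1)\mathbf V.
\end{aligned}$$

By (4), the last two matrices are at least $c\mathbf I$ for large $T$.

Under hypothesis $j$, write $k=1-j$. Let (8) be centred normal, independent of the errors, with covariance matrix

$$\boldsymbol\Gamma_j=\begin{pmatrix}\boldsymbol\Omega_k^{kk}-\boldsymbol\Omega_j^{kk}&\boldsymbol\Omega_k^{k2}-\boldsymbol\Omega_j^{k2}\\[2pt] \boldsymbol\Omega_k^{2k}-\boldsymbol\Omega_j^{2k}&\lambda\mathbf I-\boldsymbol\Omega_j^{22}\end{pmatrix}.$$

For a large constant $\lambda$, taking a Schur complement shows that the eigenvalues of $\boldsymbol\Gamma_j$ are bounded away from zero and infinity.

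Under either mixture, $(p_0,p_1,p_2)$ is centred normal. In both, the $(k,k)$ and $(k,2)$ blocks of its covariance matrix equal $\boldsymbol\Omega_k^{kk}$ and $\boldsymbol\Omega_k^{k2}$ for $k=0,1$, and the $(2,2)$ block equals $\lambda\mathbf I$. The two covariance matrices thus differ only in the $(1,0)$ block and its transpose. The difference there is $\mathbf V'\mathbf{GV}$, which tends to zero in Frobenius norm.

Both covariance matrices are also at least $c\mathbf I$. To see this, take a linear combination with a unit coefficient vector. If its coefficients on $(p_{1-j},p_2)$ have norm above a small constant, the prior contributes variance at least $c$. Otherwise the noise does, because its covariance is bounded and $\boldsymbol\Omega_j^{jj}=\mathbf V'\mathbf S_j\mathbf V\succeq c\mathbf I$. The Kullback–Leibler divergence between the two normal laws therefore tends to zero, and so does their total variation distance.

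Since $n\ge cT$, Chebyshev's inequality shows that, with prior probability approaching one, $\|\mathbf V'\tilde x\|^2\ge cT$ while $\|\tilde x\|^2/T$ and $\|\beta_{-1}\|$ are bounded by a constant. In the basis $(\mathbf V,\mathbf V_\perp)$, the exogenous design is

$$\begin{pmatrix}\mathbf V'\tilde x&\mathbf 0\\ \mathbf V_\perp'\tilde x&\sqrt T\,\mathbf I\end{pmatrix}.$$

On that event, all its singular values are of exact order $\sqrt T$. □

*Proof of Theorem 2.* Suppose that (4) holds and that the tail sums of $a$ and $b$ are $O(w_l)$. No estimate can be at distance less than $1/2$ from both $0$ and $1$. By Lemma 4, the two mixture probabilities of the event $|\hat\theta-\beta_1|\ge1/2$ thus sum to at least $1-o(1)$. For a large $C$, both priors put mass $1-o(1)$ on the processes named in the theorem, and the conclusion follows. It remains to verify the three examples.

*(a) The example of Section 4.1.* Since $m/T\to1-\tau\in(0,1/2)$, the frequencies used are distinct and lie in $(0,\pi)$ for large $T$. The vectors $u_k,v_k$ are therefore mutually orthogonal. There are at least $m-2$ of them, and their squared norms are $\sin\omega+\sin\bar\omega\le2$.

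Let $\mathbf Z=\mathbf D+e_1e_T'$ be the cyclic shift. It satisfies

$$\mathbf Z\mathsf c_\omega=\cos\omega\;\mathsf c_\omega+\sin\omega\;\mathsf s_\omega,\qquad \mathbf Z\mathsf s_\omega=\cos\omega\;\mathsf s_\omega-\sin\omega\;\mathsf c_\omega .$$

It follows that

$$v_k'\mathbf Zu_k=u_k'\mathbf Zv_k=0,\qquad u_k'\mathbf Zu_k=v_k'\mathbf Zv_k=\sin(\omega+\bar\omega)=\sin(2\pi m/T).$$

Products involving two different values of $k$ vanish. Requiring a zero last entry leaves dimension at least $m-3=n$ and makes $\mathbf{DV}=\mathbf{ZV}$. Hence $\mathbf V'\mathbf{DV}$ is symmetric and at least $\tfrac12\sin(2\pi m/T)\,\mathbf I$. Here $\mathbf G=\kappa(\mathbf D'-\mathbf D)$ and $\mathbf H=\kappa(\mathbf D+\mathbf D')$. So (4) holds with $\kappa=\tfrac12\sin(2\pi(1-\tau))$.

*(b) The example of Section 4.2.* There are $\lceil T/m\rceil\le K-1$ blocks for large $T$, so the subspace has dimension at least $n$. The tail sums of both filters are $O(\rho^l)$.

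Let $t$ have position $i$ in block $k$, and let $\bar t$ have position $\bar\imath$ in block $\bar k$. From (2),

$$-\mathbf G_{t\bar t}=\begin{cases}\kappa\,\theta^{t-\bar t}(\theta\rho)^{\bar\imath}=\kappa\,\theta^{m(k-\bar k)}\,\theta^i\rho^{\bar\imath},&t\ge\bar t,\\[2pt] \kappa\,(\theta\rho)^i\rho^{\bar t-t}=\kappa\,\rho^{m(\bar k-k)}\,\theta^i\rho^{\bar\imath},&t<\bar t.\end{cases}$$

The two expressions coincide when $k=\bar k$. On each block, every column of $\mathbf G$ is thus proportional to $(\theta^i)_i$. Hence $\mathbf V'\mathbf G=\mathbf 0$.

The matrix $\mathbf H$ is symmetric and agrees with $-\mathbf G$ on and below the diagonal. Its blocks below the diagonal are therefore annihilated by $\mathbf V'$ on the left, and those above it by $\mathbf V$ on the right. Each diagonal block has entries

$$\kappa\,\theta^{i+\bar\imath}(\rho/\theta)^{\min\{i,\bar\imath\}}.$$

This is $\kappa$ times the covariance matrix of the variables $\theta^iB((\rho/\theta)^i)$, where $B$ is a standard Brownian motion. The times $(\rho/\theta)^i$ are distinct, so this $m\times m$ covariance matrix has a smallest eigenvalue $c_0>0$, which does not depend on $\kappa$. An incomplete last block is a principal submatrix and obeys the same bound. Thus $\mathbf V'\mathbf{HV}\succeq\kappa c_0\mathbf I$. As $\|a\|_1^2$ and $\|b\|_1^2$ are $O(\kappa^2)$, (4) holds for small $\kappa$.

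*(c) The example of Section 4.3.* We construct $U$ following Ingham (1934). Let $\psi(l)=\log(l^3/w_l)$, which is non-negative and increases to infinity. For $k\ge1$, let $t_k=\min\{l:\psi(l)\ge k\}$. Then

$$\sum_k\frac1{t_k}\le\sum_k\sum_{l\ge t_k}\frac1{l^2}\le\sum_l\frac{\psi(l)}{l^2}<\infty .$$

Choose $k_0$ with $\sum_{k\ge k_0}e/t_k\le\eta/4$. Let $U=\eta/2+\sum_{k\ge k_0}U_k$, where the $U_k$ are independent and uniform on $[-e/t_k,e/t_k]$. If $k\le\psi(l)$, then $t_k\le l$, and so $|\mathbb E[e^{\mathrm ilU_k}]|\le t_k/(el)\le1/e$. Hence

$$|\mathbb E[e^{\mathrm ilU}]|\le e^{k_0-\psi(l)}=e^{k_0}w_ll^{-3}.$$

In particular, the tail sums of $a$ are $O(w_l)$.

For $|z|<1$ we have $\sum_l\sin(lu)z^l=z\sin u/(1-2z\cos u+z^2)$. Take expectations and let $z\to e^{\mathrm i\omega}$ with $\eta\le|\omega|\le\pi$. This gives

$$a(e^{\mathrm i\omega})=\kappa\,\mathbb E\left[\frac{\sin U}{2(\cos U-\cos\omega)}\right]\ge\kappa c_0,\qquad c_0=\tfrac14\sin(\eta/4).$$

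The circulant matrix $a(\mathbf Z)$ has these real numbers as its eigenvalues at the Fourier frequencies outside $(-\eta,\eta)$. So $\mathbf V'a(\mathbf Z)\mathbf V$ is symmetric and at least $\kappa c_0\mathbf I$. The subspace has codimension at most $(1+1/\pi)\eta T+2\le K-1$ for large $T$.

The last $\lceil\eta T\rceil$ rows of $\mathbf V$ vanish, so $\mathbf Z^l\mathbf V=\mathbf D^l\mathbf V$ for $l\le\eta T$. Therefore

$$\big\|\big(a(\mathbf Z)-\mathbf L(a)\big)\mathbf V\big\|_2\le2\sum_{l>\eta T}|a_l|=O(T^{-2}).$$

Here $\mathbf G=\mathbf L(a)'-\mathbf L(a)$ and $\mathbf H=\mathbf L(a)+\mathbf L(a)'$. We conclude that $\|\mathbf V'\mathbf{GV}\|_F=O(T^{-3/2})$ and that $\mathbf V'\mathbf{HV}\succeq\kappa c_0\mathbf I$ for large $T$. As $\|a\|_1^2=O(\kappa^2)$, (4) holds for small $\kappa$. □

## B Background results

### B.1 Matrices and quadratic forms

Singular values are 1-Lipschitz in the spectral norm, and $\mathrm{sv}_k(\mathbf A+\mathbf B)\ge\mathrm{sv}_{k+\operatorname{rank}\mathbf B}(\mathbf A)$. The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points. The largest absolute value of a linear or quadratic form on the sphere is at most twice that on such a net.

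The following lemma combines Hoeffding's inequality with the Hanson–Wright inequality (Rudelson and Vershynin 2013).

**Lemma 5 (Concentration).** *Let $\bar\varepsilon\in\mathbb R^T$ have independent, centred entries bounded by $2k$. Let $\|\mathbf B\|_2\le B$, $\|v\|\le B\sqrt T$ and $\epsilon>0$. There is a $c>0$, depending only on $k$, $B$ and $\epsilon$, such that*

$$\mathbb P\big[\,|\bar\varepsilon'\mathbf B\bar\varepsilon-\mathbb E[\bar\varepsilon'\mathbf B\bar\varepsilon]+v'\bar\varepsilon|>\epsilon T\,\big]\le4e^{-cT}.$$

The next lemma follows from the limit distribution of Toeplitz singular values (Parter 1986; Avram 1988). We write $\operatorname{meas}$ for Lebesgue measure on $(-\pi,\pi]$.

**Lemma 6 (Toeplitz matrices).** *Let $(g_k)_{k\in\mathbb Z}$ be absolutely summable, let $g(\omega)=\sum_kg_ke^{\mathrm ik\omega}$, and let $\mathbf A_T$ be the $T\times T$ matrix with entries $g_{t-s}$. For every $\zeta>0$,*

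$$\liminf_{T\to\infty}\frac{\#\{i:\mathrm{sv}_i(\mathbf A_T)>\zeta\}}{T}\ge\frac{\operatorname{meas}\{|g|>\zeta\}}{2\pi}.$$

### B.2 Fourier series and entire functions

The following is Beurling's theorem (Koosis 1988, Chapter VII.B), specialised to measures on the integers.

**Lemma 7 (Beurling).** *Let $(g_k)_{k\in\mathbb Z}$ be absolutely summable and not identically zero. If*

$$\sum_{l\ge1}\frac1{l^2}\log\frac1{\sum_{k\ge l}|g_k|}=\infty,$$

*then $\sum_kg_ke^{\mathrm ik\omega}\ne0$ for almost every $\omega$.*

**Lemma 8 (Where an entire function is large).** *Let $f$ be a non-constant entire function of order at most $\varrho\in(0,\infty)$. For $B>0$, let $\vartheta(R)=\operatorname{meas}\{\omega:|f(Re^{\mathrm i\omega})|>B\}$. Then*

$$\limsup_{R\to\infty}\vartheta(R)\ge\min\{2\pi,\ \pi/\varrho\}.$$

*Proof.* This is a standard consequence of the Carleman–Tsuji inequality (Tsuji 1959, Chapter III). That inequality states that, if $\vartheta(R)<2\pi$ for all $R\ge R_0$ with $R_0$ large, then

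$$\log\log\max_{|z|=2R}|f(z)|\ge\pi\int_{R_0}^R\frac{dt}{t\,\vartheta(t)}-O(1)\qquad\text{as }R\to\infty.$$

If the claim failed, we would have $\vartheta(R)\le\vartheta_0<\min\{2\pi,\pi/\varrho\}$ for all large $R$. The order of $f$ would then be at least $\pi/\vartheta_0>\varrho$, a contradiction. □
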